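# Subexponential pivoting from an arbitrary starting point for symmetric linear complementarity problems with a perturbed right-hand side

Claude

*Autonomous unpublished manuscript*

Kremers and Talman gave a pivoting algorithm for the linear complementarity problem that starts anywhere, uses $n$ equations, and converges under Lemke's conditions. It may take exponentially many steps. For symmetric, possibly indefinite matrices we keep these three properties and add subexponential bounds when the right-hand side is randomly perturbed. The matrix is not perturbed, and the perturbed problem is solved exactly. Suppose that the diagonal entries are at most one, the perturbation is uniform and of inverse polynomial size, and the associated quadratic function has a polynomially bounded level set slightly above its starting value. Then a descent algorithm takes $\exp(O(\sqrt{n\log n}))$ pivot steps in expectation, even from the worst starting point. With restarts, and a starting point fixed in advance, $2^{n^{o(1)}}$ steps suffice with high probability.

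*Key words:* Linear complementarity problem, pivoting algorithm, restarts, nonconvex quadratic programming, smoothed analysis.

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the *linear complementarity problem* LCP$(q,M)$ asks for vectors $w$ and $z$ such that

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^{\mathrm T}z=0. \tag{1.1}$$

For symmetric $M$ these are the Karush–Kuhn–Tucker conditions for minimizing $f_q(z)=\frac12z^{\mathrm T}Mz+q^{\mathrm T}z$ over $\mathbb R^n_+$. The indefinite case arises in nonconvex quadratic programming and in games with common payoffs.

The algorithm of Lemke [14] begins at $z=0$. Talman and Van der Heyden [17] removed this restriction. Kremers and Talman [13] did so with a pivot system of only $n$ equations, while keeping Lemke's convergence conditions. Their result guarantees a finite path but not a short one, as the examples of Murty [15] show. We shall see that the path can stay exponentially long when $M$ is symmetric and $q$ is perturbed.

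Later work explains why short paths are hard to obtain. Polynomial algorithms are known for positive semidefinite matrices and for certain sufficient matrices (see E.-Nagy and Végh [7]), but no symmetric indefinite matrix is sufficient. For nonconvex quadratic programs, Ye [18] finds $\varepsilon$-approximate Karush–Kuhn–Tucker points in time polynomial in $1/\varepsilon$. Finding exact ones is complete for the class CLS, by Fearnley et al. [9] on a box and by Ghosh and Hollender [10] on a simplex.

One may therefore perturb the data at random, following Spielman and Teng [16]. Without symmetry the problem then remains PPAD-hard, as follows from Chen, Deng and Teng [5]; see also Boodaghians et al. [4]. For games with $n$ strategies per player and random action costs of bounded density, Attias et al. [2] recently obtained accuracy $\varepsilon$ in $2^{O(n)}\log(1/\varepsilon)$ expected steps. The closest positive results are those of Etscheid and Röglin [8] and Angel et al. [1] on local search for the maximum cut problem. They concern discrete variables and perturb the quadratic coefficients. We know of no earlier subexponential bound, for any algorithm, on solving a symmetric indefinite problem exactly when only $q$ receives a perturbation of inverse polynomial size.

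This paper gives two such bounds. Throughout, $n\ge2$ and $M$ is symmetric, scaled so that $M_{ii}\le1$ for all $i$. We write $e$ for the vector of ones. Let $z^0\ge0$ be the starting point, let $q$ be uniform on an axis-parallel cube $C$ of side $h$, and let $a\ge h$ be such that

$$p\in C,\quad z\ge0,\quad f_p(z)\le f_p(z^0)+h^2\quad\Longrightarrow\quad e^{\mathrm T}z\le a. \tag{1.2}$$

Such a number $a$ exists whenever $M$ is strictly copositive. Our first algorithm needs at most

$$(a/h)^2\exp\big(O(\sqrt{n\log n})\big)$$

pivot steps in expectation. This holds even if the starting point and the entering indices are chosen by an adversary who knows $q$. Our second algorithm restarts the first on nearby problems. For fixed $z^0$ it solves LCP$(q,M)$ with probability at least $1-\rho$ within

$$\Big(\frac{na}{h\rho}\Big)^{\exp(O(\sqrt{\log n}))}$$

pivot steps. This is $2^{n^{o(1)}}$ when $a/h$ and $1/\rho$ are polynomial in $n$, or even $2^{n^{o(1)}}$.

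Both algorithms pivot in $n$ equations. For every $q$, without perturbation and without a nondegeneracy assumption, they find a solution if Lemke's system has no secondary ray, or if $M$ is copositive-plus and the problem is feasible. Unlike the algorithm of [13], they require symmetry. The bounds are asymptotic and are not polynomial, and all computations are in exact real arithmetic.

The first algorithm is of a classical type, going back to Keller [12]; see Gill et al. [11]. What is new about it is the bound. Its proof uses the principle of [8] that many independent improvements are unlikely all to be small. Treating the leading digits of random data separately from the others occurs in Beier and Vöcking [3], in the setting of global optimization. Our reason for withholding the remaining digits resembles the reason for keeping a holdout sample in adaptive data analysis [6].

Section 2 explains the two algorithms and Section 3 lists their steps. Convergence and the bounds are proved in Section 4. The examples of Section 5 compare the results with [13] and discuss the hypotheses.

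## 2. The algorithm

For $z\ge0$ let $J(z)=\{i\mid z_i>0\}$, and let $e(i)$ be the $i$th unit vector. We shall use several right-hand sides, so we write $p$ for a general one.

**Definition 2.1.** A point $z\ge0$ with support $J$ is *basic* for $p$ if $M_{JJ}$ is positive definite and $(Mz+p)_J=0$. The origin is basic.

A basic point is determined by $J$ and $p_J$, since $z_J=-M_{JJ}^{-1}p_J$. We denote the vector given by this formula, with zeros outside $J$, by $z(J,p)$. At a basic point $f_p(z)=-\frac12z^{\mathrm T}Mz$. The entries of a positive definite matrix with diagonal at most one are at most one, so

$$-\tfrac12(e^{\mathrm T}z)^2\le f_p(z)\le0\qquad\text{for basic }z. \tag{2.1}$$

**Definition 2.2.** A *descent ray* for $p$ is a half-line $\{z+tv\mid t\ge0\}$ with $z\ge0$, $v\ge0$, $v^{\mathrm T}Mv\le0$ and $v^{\mathrm T}(Mz+p)<0$.

Along a descent ray $f_p$ tends to $-\infty$. In Section 3 we describe a pivoting routine, called the *reduction*, which starts at any $z\ge0$ and never increases $f_p$ or the support. It ends in a descent ray or at a basic point, denoted by $\operatorname{Red}(z,p)$.

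To leave a basic point we raise one coordinate. Since $M_{ii}\le1$, for every $\delta>0$ we have

$$(Mz+p)_i\le-\delta\quad\Longrightarrow\quad f_p(z+\delta e(i))\le f_p(z)-\tfrac12\delta^2. \tag{2.2}$$

The *descent algorithm* first puts $z=\operatorname{Red}(z^0,q)$. If $w=Mz+q\ge0$, it stops with a solution. Otherwise it chooses any index $i$ with $w_i<0$, the *entering index*, and replaces $z$ by $\operatorname{Red}(z+|w_i|e(i),q)$. We call this an *iteration*, and it is repeated until the algorithm stops. An iteration lowers $f_q$ by at least $w_i^2/2$ and adds no index other than $i$ to the support.

The difficulty lies in iterations with very small $|w_i|$. For a fixed support this is an unlikely event, because $w_i$ is $q_i$ plus a function of the other components of $q$. There are up to $2^n$ supports, however, so we can only expect to exclude many such events occurring together. This suffices to confine a run of small iterations to the vicinity of one support, until the support shrinks. That is the source of the first bound.

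Near one support there are far fewer than $2^n$ others, and one would like to repeat the argument with the later digits of $q$. But the support that has been reached may depend on those digits. The *restart algorithm* removes this dependence. It selects a point and a set of indices by working on problems that share only the leading digits of $q$. Once the selection has passed enough random trials, it is used on the true problem. The trials are solved recursively in the same way. Each starts from a point found for a different right-hand side, so the freedom to start anywhere is essential.

**Definition 2.3.** For $I\subseteq\{1,\dots,n\}$, a point $y\ge0$ *solves* LCP$(p,M)$ *on* $I$ if $J(y)\subseteq I$ and $w=My+p$ satisfies $w_i\ge0$ and $w_iy_i=0$ for all $i\in I$.

## 3. The steps of the algorithm

We begin with the reduction. It maintains the current point $z$, the vector $w=Mz+p$, and a set $B\subseteq J(z)$ for which $M_{BB}$ is positive definite and $w_B=0$. Initially $B=\emptyset$. The pivot system consists of the $n$ equations

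$$w-Mz=p, \tag{3.1}$$

solved for $z_i$ ($i\in B$) and $w_i$ ($i\notin B$). The nonbasic variables $z_i$ are held at their current values, which need not be zero.

If $B=J(z)$, then $z$ is basic and the reduction stops. Otherwise let $j$ be the least index in $J(z)\setminus B$, and let $\kappa=M_{jj}-M_{jB}M_{BB}^{-1}M_{Bj}$ be the corresponding diagonal entry of the tableau. Put $v_j=1$ if $w_j<0$ and $v_j=-1$ otherwise. Put $v_B=-M_{BB}^{-1}M_{Bj}v_j$, and let the other components of $v$ be zero. Along $z+tv$ the vector $w_B$ stays zero, $w_j$ changes at the rate $\kappa v_j$, and

$$f_p(z+tv)=f_p(z)-t|w_j|+\tfrac12\kappa t^2. \tag{3.2}$$

Let $t_1=|w_j|/\kappa$ if $\kappa>0$ and $t_1=\infty$ otherwise. Let $t_2=\sup\{t\mid z+tv\ge0\}$, which is positive. There are three cases.

*Case 1.* $t_1<t_2$. Move to $z+t_1v$, where $w_j=0$. Pivot on $\kappa$ and add $j$ to $B$. Since $\kappa>0$, the new matrix $M_{BB}$ is positive definite.

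*Case 2.* $t_2\le t_1$ and $t_2<\infty$. Move to $z+t_2v$. At least one index leaves the support. Each such index that lies in $B$ is removed from $B$ by a principal pivot. The pivot element is a diagonal entry of $M_{BB}^{-1}$ and is therefore positive.

*Case 3.* $t_1=t_2=\infty$. Then $v\ge0$, so $v_j=1$ and $v^{\mathrm T}w=w_j<0$. Also $v^{\mathrm T}Mv=\kappa\le0$. The reduction stops with a descent ray.

After Case 1 or Case 2 the step is repeated.

**Lemma 3.1.** *The reduction from $z$ ends at a basic point or in a descent ray after at most $2n$ moves and $2n$ pivot steps. It never increases $f_p$, never adds an index to the support, and depends on $p$ only through $p_{J(z)}$.*

**Proof.** By (3.2), $f_p$ does not increase for $0\le t\le t_1$. Every direction $v$ is supported in the current support and is computed from components of $p$ in that support. An index leaves $B$ only when it leaves the support, to which it never returns. Hence each index enters $B$ at most once and leaves the support at most once. □

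We turn to the restart algorithm. Its parameters are a number $a>0$ and an integer $N\ge(n+1)^{11}$. It first divides $q$ and $z^0$ by $a$, and it multiplies the final point by $a$. Put

$$d=\Big\lceil\sqrt{2\log_{11}n}\,\Big\rceil,\qquad h_l=N^{-11^l},\qquad s_0=n,\qquad s_l=12+\lceil s_{l-1}/11^l\rceil .$$

By induction $s_l\le15+n\,11^{-l(l+1)/2}$, so $s_d\le16$. A *cell of level $l$* is a set $c+[0,h_l)^n$ with *corner* $c\in h_l\mathbb Z^n$. Every cell of level $l-1$ is a disjoint union of cells of level $l$.

We define procedures $R_l(z,I,k,p)$ for $l=1,\dots,d+1$, where $z\ge0$, $J(z)\subseteq I$ and $|I|-k\le s_{l-1}$. Such a procedure either *fails* or returns a point $y\ge0$ such that

$$J(y)\subseteq I,\quad\text{and either }|J(y)|<k\text{ or }y\text{ solves LCP}(p,M)\text{ on }I. \tag{3.3}$$

A procedure fails if one of its own reductions ends in a descent ray.

The procedure $R_{d+1}$ runs the descent algorithm for $p$ from $z$, always entering the least eligible index of $I$. It returns the first basic point that satisfies (3.3). For $l\le d$ the steps of $R_l$ are as follows, where $\varepsilon=h_{l-1}$, so that $h_l=\varepsilon^{11}$.

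*Step 0.* Let $D$ be the cell of level $l$ containing $p$, and let $c$ be its corner. Put $x=\operatorname{Red}(z,c)$.

*Step 1.* If this step has now been entered more than $1/h_l$ times, fail. If $|J(x)|<k$, return $x$. Otherwise put $K=J(x)$.

*Step 2.* Make up to $\varepsilon^{-2}$ independent trials. In a *trial*, draw $p'$ uniformly from $D$ and call $R_{l+1}(x,K,|J(x)|,p')$. The trial is *informative* if this call returns a point $y$ that does not solve LCP$(p',M)$ on $I$. At the first informative trial go to Step 3. If there is none, go to Step 4.

*Step 3.*

(a) If $|J(y)|<|J(x)|$, put $x=\operatorname{Red}(y,c)$ and go to Step 1.

Otherwise $y$ solves LCP$(p',M)$ on $K$ but not on $I$. Let $i$ be the least index in $I\setminus K$ with $w_i=(My+p')_i<0$.

(b) If $w_i<-\varepsilon^5$, put $x=\operatorname{Red}(y+\varepsilon^5e(i),c)$ and go to Step 1.

(c) If $-\varepsilon^5\le w_i<0$, add $i$ to $K$. If now $|K|-|J(x)|>s_l$, fail. Otherwise go to Step 2.

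*Step 4.* Call $R_{l+1}(x,K,|J(x)|,p)$. If it returns a point that solves LCP$(p,M)$ on $I$, return that point. Otherwise fail.

The restart algorithm calls $R_1(z^0,\{1,\dots,n\},0,q)$. By (3.3), any point returned is a solution. If the call fails, the algorithm runs the descent algorithm from $z^0$.

Each entry into Step 1 begins a *phase*, and each execution of Step 2 is a *round*. A phase has at most $n+1$ rounds. We regard the offsets $p'-c$, at all levels, as the random input of the procedures. They are independent of $p$.

**Lemma 3.2.** (i) *Every point returned by $R_l(z,I,k,p)$ satisfies* (3.3). *For fixed random input, the outcome depends on $p$ only through $p_I$.*

(ii) *A call of $R_1$ makes at most $N^{2\cdot11^d}$ pivot steps.*

**Proof.** Part (i) follows by downward induction on $l$, using Lemma 3.1. Indeed $K\subseteq I$, the vector $c_I$ is determined by $p_I$, and every test involves only indices in $I$.

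In $R_{d+1}$ the objective strictly decreases, so the iterations start from distinct supports $J\subseteq I$. These satisfy $|I\setminus J|\le16$. The procedure therefore makes at most $2n((n+1)^{16}+1)\le N^2$ pivot steps.

For $l\le d$, the number of reductions and of calls of $R_{l+1}$ made by $R_l$ is at most
$$(n+1)\varepsilon^{-13}+\varepsilon^{-11}+2\le\varepsilon^{-14}.$$
The total number of pivot steps is thus at most $N^2\prod_{l=1}^dN^{14\cdot11^{l-1}}\le N^{2\cdot11^d}$. □

## 4. Convergence issues

We first compare the convergence conditions with those of [13] and [14]. Lemke's system is

$$w=Mz+q+\theta e,\qquad w\ge0,\quad z\ge0,\quad\theta\ge0,\quad w^{\mathrm T}z=0. \tag{4.1}$$

By a *secondary ray* we mean a half-line of solutions of (4.1) on which $z$ is unbounded. A symmetric matrix $M$ is *copositive-plus* if $v^{\mathrm T}Mv\ge0$ for all $v\ge0$, with equality only when $Mv=0$.

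**Theorem 4.1.** *Let $M$ be symmetric with $M_{ii}\le1$ for all $i$. For every $q$ and every $z^0\ge0$, both algorithms end after finitely many steps with a solution or with a descent ray for $q$. They end with a solution if* (4.1) *has no secondary ray, or if $M$ is copositive-plus and $Mz+q\ge0$ for some $z\ge0$.*

**Proof.** By Lemma 3.2 it suffices to treat the descent algorithm. Its objective strictly decreases, so it makes at most $2^n$ iterations. Suppose that it ends in a descent ray with direction $v$.

Then $f_q$ is unbounded below on $\mathbb R^n_+$. A minimizer of $f_q$ over $\{z\ge0\mid e^{\mathrm T}z\le b\}$ solves (4.1), with $\theta$ the multiplier of the last constraint. These minimizers are unbounded as $b\to\infty$. The solution set of (4.1) is a finite union of polyhedra, so it contains a secondary ray.

If $M$ is copositive-plus, then $Mv=0$ and hence $v^{\mathrm T}q<0$. Thus $v^{\mathrm T}(Mz+q)<0$ for all $z$, and the problem is infeasible. □

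Next we bound the length of the descent algorithm. For $\Delta\ge0$ let $T(q,\Delta)$ be the largest number of consecutive iterations, each ending at a basic point, during which $f_q$ falls by at most $\Delta$ in total. The maximum is over all starting points and all choices of entering indices.

**Theorem 4.2.** *Let $M$ be symmetric with $M_{ii}\le1$ for all $i$. Let the components of $q$ be independent, with densities bounded by $\varphi$. Then, for every fixed $\Delta\ge0$,*

$$\mathbb E\,T(q,\Delta)\le(1+\varphi^2\Delta)\exp\big(O(\sqrt{n\log n})\big),$$

*with an absolute implied constant.*

**Proof.** Put

$$r=\big\lceil\sqrt{n/\log n}\,\big\rceil,\qquad Q=(2n+2)^r,\qquad\delta=\big(\varphi\,nQ\,4^{n/r}\big)^{-1}.$$

A *pattern* consists of a set $J$, distinct indices $i_1,\dots,i_r\notin J$, and sets $K_1,\dots,K_r$ such that, for each $k$,

$$K_k\subseteq J\cup\{i_1,\dots,i_{k-1}\},\qquad|J\setminus K_k|<r,\qquad M_{K_kK_k}\text{ is positive definite}.$$

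Given $J$ and the indices, there are at most $Q$ choices for each $K_k$. So there are at most $2^n(nQ)^r$ patterns. A pattern *occurs* if

$$q_{i_k}+\big(Mz(K_k,q)\big)_{i_k}\in[-\delta,0),\qquad k=1,\dots,r.$$

The second term depends only on $q_J,q_{i_1},\dots,q_{i_{k-1}}$. By successive conditioning, a given pattern occurs with probability at most $(\varphi\delta)^r$. The probability that some pattern occurs is therefore at most $2^{-n}$. Since $T\le2^n$, this event contributes at most one to the expectation.

Suppose that no pattern occurs. Call an iteration *small* if its entering index has $w_i\ge-\delta$. Consider consecutive small iterations, passing through the distinct supports $J_0,\dots,J_t$. Let $\tau$ be the first index with $|J_0\setminus J_\tau|\ge r$, or let $\tau=t+1$ if there is none.

Among these iterations, those that start at $J_0,\dots,J_{\tau-1}$ use fewer than $r$ distinct entering indices outside $J_0$. Otherwise the first $r$ such indices, with the supports at which they first enter, would form a pattern that occurs. Hence each of $J_0,\dots,J_{\tau-1}$ arises from $J_0$ by deleting fewer than $r$ elements and adding a subset of one fixed set of fewer than $r$ elements. It follows that $\tau\le Q$.

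If $\tau\le t$, then $|J_\tau|\le|J_0|-r+(r-1)<|J_0|$, and we repeat the argument from $J_\tau$. The size can fall at most $n$ times, so $t+1\le(n+1)Q$.

By (2.2), at most $2\Delta/\delta^2$ iterations are not small. Therefore

$$\mathbb E\,T(q,\Delta)\le1+(1+2\Delta/\delta^2)(n+1)Q.$$

Both $\log Q$ and $n/r$ are $O(\sqrt{n\log n})$, which proves the theorem. □

Under (1.2), $f_q$ attains its minimum for every $q\in C$, and there is no descent ray. Reducing a minimizer and applying (2.1) shows that the minimum is at least $-a^2/2$. Every basic point has value at most zero. Thus $\Delta=a^2/2$ covers the whole run from any starting point. Taking $\varphi=1/h$ and using Lemma 3.1 gives the first bound of the introduction. A start whose value is close to the minimum permits a correspondingly smaller $\Delta$.

We now analyze the restart algorithm, working with the scaled data. For the next two lemmas fix a cell $C_0$ of level $0$ such that

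$$p\in C_0,\quad z\ge0,\quad f_p(z)\le f_p(z^0)+h_0^2\quad\Longrightarrow\quad e^{\mathrm T}z\le1. \tag{4.2}$$

In particular $e^{\mathrm T}z^0\le1$. Put $\mu_l=(3n+2)(h_1+\dots+h_{l-1})$, so that $\mu_1=0$ and $\mu_{d+1}\le h_0^2$. A call $R_l(z,I,k,p)$ is *admissible* if $p\in C_0$ and $f_p(z)\le f_p(z^0)+\mu_l$.

**Lemma 4.1.** *An admissible call $R_l(z,I,k,p)$ has the following properties.*

(i) *It can fail only in Step 3(c) or Step 4. In particular, it does not fail if $l=d+1$.*

(ii) *Any point $y$ that it returns satisfies $f_p(y)\le f_p(z)+h_{l-1}$.*

(iii) *If $l\le d$ and $(x,K)$ is the current pair in Step 2 or Step 4, then $R_{l+1}(x,K,|J(x)|,p')$ is admissible for every $p'\in D$.*

**Proof.** We use downward induction. For $l=d+1$ the objective never increases, and (4.2) excludes a descent ray.

Let $l\le d$. For $p'\in D$ and $u\ge0$ we have

$$f_c(u)\le f_{p'}(u)\le f_c(u)+h_l\,e^{\mathrm T}u. \tag{4.3}$$

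Define the potential

$$\Phi(u)=f_c(u)+3h_l|J(u)|.$$

A reduction for $c$ does not increase $\Phi$. If $\Phi(u)\le\Phi(z)$, then admissibility and (4.3) give

$$f_c(u)\le f_c(z)+3nh_l\le f_c(z^0)+\mu_l+(3n+1)h_l. \tag{4.4}$$

Since $c\in C_0$, condition (4.2) shows that $e^{\mathrm T}u\le1$ and that the reduction from $u$ for $c$ meets no descent ray. Applying (4.3) again gives $f_{p'}(u)\le f_{p'}(z^0)+\mu_{l+1}$ for every $p'\in D$. So (iii) holds as long as $\Phi(x)\le\Phi(z)$, which is true after Step 0.

Suppose that $\Phi(x)\le\Phi(z)$, and let a trial return $y$. By the induction hypothesis and (4.3),

$$f_c(y)\le f_{p'}(y)\le f_{p'}(x)+h_l\le f_c(x)+2h_l.$$

In Step 3(a) the support is smaller, so $\Phi(y)\le\Phi(x)-h_l$. In Step 3(b) we have $(My+c)_i\le(My+p')_i<-\varepsilon^5$, so (2.2) gives

$$\Phi(y+\varepsilon^5e(i))\le\Phi(x)+(3n+2)h_l-\tfrac12\varepsilon^{10}\le\Phi(x)-h_l.$$

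Here we used $h_l=\varepsilon^{11}$ and $\varepsilon\le1/(6n+6)$. Thus every change of $x$ lowers $\Phi$ by at least $h_l$. This proves (iii) and excludes descent rays.

Each $x$ is basic for $c$ and has $e^{\mathrm T}x\le1$. By (2.1), $-\frac12\le\Phi(x)\le3nh_l$. Step 1 is therefore entered at most $1+3n+1/(2h_l)\le1/h_l$ times, which proves (i).

Finally, the returned point $y$ is either $x$ or the outcome of the call in Step 4. In both cases (4.3) and (4.4) give

$$f_p(y)\le f_p(x)+h_l\le f_c(x)+2h_l\le f_p(z)+(3n+2)h_l.$$

As $(3n+2)h_l\le h_{l-1}$, this proves (ii). □

It remains to show that the two other kinds of failure are unlikely.

**Lemma 4.2.** *Fix $z$, $I$, $k$ and a cell of level $l-1$ such that $R_l(z,I,k,p)$ is admissible for every $p$ in that cell. If $p$ is uniform on the cell, the call fails with probability at most $3\sum_{j=l-1}^{d-1}h_j$.*

**Proof.** For $l=d+1$ this is Lemma 4.1(i). Let $l\le d$ and assume the statement for $l+1$. The components of the corner $c$ are independent. Each is uniform on a grid of spacing $\varepsilon^{11}$ in a half-open interval of length $\varepsilon$. Given $c$, the vector $p$ is uniform on $D$.

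*Failure in Step 3(c).* Generate the random input in advance, separately for each phase, round and trial, and fix it. It is independent of $c$. Put $s=s_l+1$. A *record* consists of

- a phase number $\nu\le\varepsilon^{-11}$;
- a set $J\subseteq I$ with $|J|\ge k$ and $M_{JJ}$ positive definite;
- distinct indices $i_1,\dots,i_s\in I\setminus J$;
- trial numbers $t_1,\dots,t_s\le\varepsilon^{-2}$.

Since $|I\setminus J|\le s_{l-1}$, there are at most $\varepsilon^{-11}(n+1)^{s_{l-1}}(n\varepsilon^{-2})^s$ records.

Fix a record. For $j=1,\dots,s$ put $K_j=J\cup\{i_1,\dots,i_{j-1}\}$. Let $\omega^j$ be the offset assigned to trial $t_j$ of round $j$ of phase $\nu$. Let $E_j$ be the event that $z(J,c)$ is nonnegative with support $J$, that the call

$$R_{l+1}\big(z(J,c),K_j,|J|,c+\omega^j\big)$$

with the random input of that trial returns a point $y^j$, and that

$$c_{i_j}+\omega^j_{i_j}+(My^j)_{i_j}\in[-\varepsilon^5,0).$$

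These events are defined whether or not the procedure actually makes the calls. If it fails in Step 3(c), then $E_1,\dots,E_s$ all hold for some record.

By Lemma 3.2(i), the existence and the value of $y^j$ depend on $c$ only through $c_{K_j}$. The events $E_1,\dots,E_{j-1}$ also depend only on $c_{K_j}$, and $i_j\notin K_j$. Given $c_{K_j}$, the event $E_j$ confines $c_{i_j}$ to a half-open interval of length $\varepsilon^5$. Such an interval contains at most $\varepsilon^{-6}$ of its $\varepsilon^{-10}$ possible values. Hence all $s$ events hold with probability at most $\varepsilon^{4s}$.

Since $\varepsilon\le(n+1)^{-11^l}$, we have $(n+1)^{s_{l-1}}\le\varepsilon^{-(s_l-12)}$. Also $n\varepsilon^2\le\varepsilon$. The probability of failure in Step 3(c) is therefore at most

$$\varepsilon^{-11}\,\varepsilon^{-(s_l-12)}\,(n\varepsilon^2)^{s_l+1}\le\varepsilon^2\le\varepsilon.$$

*Failure in Step 4.* Now condition on $c$ instead. Let $\pi(x,K)$ be the probability that a trial made from $(x,K)$ is informative. A round that begins with $\pi(x,K)>\varepsilon$ has no informative trial with conditional probability at most $(1-\varepsilon)^{\varepsilon^{-2}}\le\exp(-1/\varepsilon)$. There are at most $(n+1)\varepsilon^{-11}\le\varepsilon^{-12}$ rounds. Thus Step 4 is reached with $\pi(x,K)>\varepsilon$ with probability at most

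$$\varepsilon^{-12}\exp(-1/\varepsilon)\le\varepsilon,$$

where we used $1/\varepsilon\ge3^{11}$.

Steps 0 to 3 depend on $p$ only through $c$. Given their entire history, $p$ is still uniform on $D$, and the call in Step 4 has the same distribution as a trial. Step 4 fails only if this call fails or is informative. By Lemma 4.1(iii) and the induction hypothesis, the first event has probability at most $3\sum_{j=l}^{d-1}h_j$. Outside the exceptional event just estimated, the second has probability at most $\varepsilon$.

Adding the estimates gives $3\varepsilon+3\sum_{j=l}^{d-1}h_j$, as required. □

We can now prove the main result.

**Theorem 4.3.** *Let $M$ be symmetric with $M_{ii}\le1$ for all $i$, and let $z^0\ge0$ be fixed. Let $q$ be uniform on an axis-parallel cube $C$ of side $h$, and let $a\ge h$ satisfy* (1.2). *For $0<\rho<1$, run the restart algorithm with this $a$ and with*

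$$N=\max\big\{(n+1)^{11},\ \lceil4na/(h\rho)\rceil\big\}.$$

*It always finds an exact solution of* LCP$(q,M)$. *With probability at least $1-\rho$, over $q$ and the random input, the number of pivot steps is at most*

$$N^{22\exp(\sqrt{5\log n})}.$$

**Proof.** Condition (1.2) excludes a descent ray for $q$, so the first assertion follows from Theorem 4.1.

After scaling, $C$ has side $h/a$, and (1.2) holds with $(h/a)^2$ in place of $h^2$ and $1$ in place of $a$. As $h_0=1/N\le h/a$, every cell of level $0$ contained in $C$ satisfies (4.2).

The cell of level $0$ containing $q$ can extend outside $C$ only if some component of $q$ lies within $h_0$ of an end of its range. This has probability at most $2na/(hN)\le\rho/2$.

Given a cell contained in $C$, the vector $q$ is uniform on it, and the initial call is admissible throughout the cell. By Lemma 4.2 this call fails with probability at most $3\sum_{j\ge0}h_j\le4/N\le\rho/2$.

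If it does not fail, Lemma 3.2 bounds the number of pivot steps by $N^{2\cdot11^d}$. Finally,
$$11^d\le11\exp\big(\sqrt{2\log11\cdot\log n}\big)\le11\exp\big(\sqrt{5\log n}\big).\qquad\square$$

The algorithm does not need to know the position of $C$. The proofs bound the number of reductions as well as the number of pivot steps. Each reduction takes $O(n^3)$ arithmetic operations, so both bounds also hold for the total work, up to a polynomial factor.

## 5. Some examples

The first example illustrates the reduction. The second shows that the algorithm of [13] satisfies neither of our bounds. The third concerns the roles of symmetry and of the perturbation.

**Example 5.1.** Let

$$M=\frac13\begin{pmatrix}3&2\\2&1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\end{pmatrix},\qquad z^0=\begin{pmatrix}1\\1\end{pmatrix}. \tag{5.1}$$

This matrix is indefinite and strictly copositive. At $z^0$ we have $w=(-\frac13,0)^{\mathrm T}$. The reduction raises $z_1$ until Case 1 occurs at $(\frac43,1)^{\mathrm T}$, where $w=(0,\frac29)^{\mathrm T}$. Now $j=2$, $\kappa=-\frac19$ and $v=(\frac23,-1)^{\mathrm T}$. Case 2 occurs at $z=(2,0)^{\mathrm T}$. There $w=(0,\frac13)^{\mathrm T}$, so this point is a solution.

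**Example 5.2.** Consider (4.1) for the matrix in (5.1) and any $q$ with $q_1<q_2$. Put $\alpha=2q_1-3q_2$ and $\beta=q_1-2q_2$, so that $\alpha<\beta<-q_1$, and suppose that $\alpha>0$. The solutions form a single path with four pieces:

- $z=0$ for $\theta\ge-q_1$;
- $z_1$ is basic for $\alpha\le\theta\le-q_1$;
- $z_1$ and $z_2$ are basic for $\alpha\le\theta\le\beta$;
- $z_2$ is basic for $0\le\theta\le\beta$.

Along the path $\theta$ falls to $\alpha$, rises to $\beta$, and falls again.

Now let $n=2m$, and let $M$ be block diagonal with $m$ copies of this matrix. Give block $j$ the right-hand side $-(m+1+5j,\ m+1+3j)^{\mathrm T}$. Then

$$[\alpha_j,\beta_j]=[m+1-j,\ m+1+j].$$

Let $C$ be the cube of side $h=\frac1{10}$ centered at this vector. Within $C$ each end point changes by at most $\frac14$, so the intervals remain positive and strictly nested.

For $\theta$ outside $[\alpha_j,\beta_j]$, the first $j$ blocks have a unique solution. When block $j+1$ is added, their path is therefore traversed forward until $\theta=\alpha_{j+1}$, backward until $\theta=\beta_{j+1}$, and forward once more. If $L_j$ counts the reversals of $\theta$ for the first $j$ blocks, then $L_1=2$ and $L_{j+1}=3L_j+2$.

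Hence Lemke's algorithm makes at least $3^{n/2}-1$ pivot steps for almost every $q\in C$. So does the algorithm of [13] started at $z^0=0$, where the two coincide. On the other hand, for $p\in C$ and $z\ge0$,

$$f_p(z)\ge\frac{(e^{\mathrm T}z)^2}{6n}-(3n+2)e^{\mathrm T}z.$$

Thus (1.2) holds with $a=18n(n+1)$, and Theorems 4.2 and 4.3 apply with $a/h=O(n^2)$.

**Example 5.3.** Let all entries of $M$ lie in $[\frac12,1]$, let $C=[-1,-1+h]^n$ with $h\le\frac12$, and let $e^{\mathrm T}z^0\le1$. For $p\in C$ we have $f_p(z^0)\le0$ and $f_p(z)\ge\frac14(e^{\mathrm T}z)^2-e^{\mathrm T}z$. So (1.2) holds with $a=5$. If $M$ is symmetric and $h$ is inverse polynomial, Theorem 4.3 gives $2^{n^{o(1)}}$ pivot steps with probability at least $1-1/n$.

For $q=-e$, the normalized solutions $z/e^{\mathrm T}z$ are the Karush–Kuhn–Tucker points of $z^{\mathrm T}Mz$ on the unit simplex. Finding one is CLS-complete [10]. A worst-case running time of $2^{n^{o(1)}}$, times a polynomial in the input length, would therefore give a subexponential algorithm for every problem in CLS.

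If $M$ is not symmetric, take a solution $z$ for any $q\in C$. Then $Mz\ge(1-h)e$, while $(Mz)_i\le1$ on the support of $z$, and $e^{\mathrm T}z\ge\frac12$. So $z/e^{\mathrm T}z$ is a $2h$-approximate symmetric equilibrium of the symmetric game with cost matrix $M$. For a suitable inverse polynomial $h$, finding one is PPAD-hard, by [5] and the standard symmetrization of bimatrix games. The same running time for perturbed nonsymmetric problems would therefore give a randomized subexponential algorithm for every problem in PPAD.

Whether the bound of Theorem 4.3 can be made polynomial under its present hypotheses is left open.
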